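# Mean-Field Langevin Actor-Critic in a Single Loop: Polynomial-Time Global Optimality beyond Lazy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field Langevin actor-critic of Yamamoto et al. (2024) solves a sequence of proximal problems for every policy update, and its convergence time is exponential in the inverse noise level. We show that both costs can be avoided. We consider two finite-width networks with bounded weights and a fixed mean-field output scale. After each transition of a single trajectory, the critic takes one noisy semi-gradient temporal-difference (TD) step and the actor takes one noisy policy gradient step, with the same step size. There is no target network, and the only schedule is a linear warm-up of the reward. Under ergodicity, coverage and approximation conditions on the environment, the last policy is $\varepsilon$-optimal from every state. In each fixed dimension, the width and the number of steps are polynomial in $1/\varepsilon$. For policy evaluation we obtain the corresponding guarantee on every uniformly ergodic chain, reversible or not. With replay, the critic needs a number of samples polynomial in the dimension, where kernel methods need exponentially many. The proof follows a path of equilibria whose Poincaré constants are only polynomial in the inverse noise level.

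## 1. Introduction

Deep actor-critic methods update a policy network and a value network together, and both networks change their features during training. Most convergence theory excludes this behavior. Guarantees based on the neural tangent kernel keep the networks close to their linearizations (Cai et al., 2019; Wang et al., 2020). The mean-field bounds of Zhang et al. (2020; 2021) become accurate only as the output scale diverges, which again leads to lazy training.

Yamamoto et al. (2024) proposed to leave this regime by training both networks with mean-field Langevin dynamics (MFLD). Two difficulties remain in their approach. First, the TD semi-gradient is not a gradient, so the free energy that underlies MFLD theory is unavailable. They restore it with an inner proximal loop, which they identify as the main weakness of their algorithm. Second, their rates involve a log-Sobolev constant of order $e^{-1/\lambda}$ at noise level $\lambda$, so the guaranteed time is exponential in the inverse accuracy. Their optimality theorem also assumes bounds on the iterates themselves. This leads to the following question:

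*Can a single-loop neural actor-critic reach the global optimum in polynomial time without becoming lazy?*

We prove that it can, provided the reward is switched on gradually. With zero reward, the initial distribution of the neurons is already an equilibrium. As the reward grows, this equilibrium moves to one that represents a near-optimal policy, and we show that the networks follow it at polynomial speed.

**Our Contributions**

1. We prove that noisy two-layer networks follow any realizable path of solutions of a locally strongly monotone equation in polynomial time (Theorem 1). No gradient structure is needed. The theorem covers finite width, discrete time and Markovian samples.
2. We deduce that single-loop Langevin TD(0) learns the value function to any accuracy at a fixed output scale (Theorem 2). With replay, it is exponentially more sample-efficient than kernel methods (Proposition 1).
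3. We deduce that a single-loop, single-timescale actor-critic finds an $\varepsilon$-optimal policy in polynomially many steps (Theorem 3). We assume nothing about the iterates. For smooth environments, no realizability assumption is needed (Corollary 1).

Three facts drive the analysis. (1) The neurons come in opposite pairs and the target lies inside the network class, so the equilibrium potentials have size $O(\lambda\log(1/\lambda))$. This makes the Poincaré constant polynomial. (2) Near an equilibrium, monotonicity gives a Lyapunov function in a negative Sobolev norm. (3) At a regularized optimum, the policy affects the critic's target only to second order. The joint update is therefore locally monotone.

The results have two main limitations. The degree of the polynomials grows with the input dimension. We also confine the weights to a compact set, in place of the weight decay used by Yamamoto et al.

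**Related Works** Nonlinear TD can diverge even on-policy (Tsitsiklis & Van Roy, 1997; Brandfonbrener & Bruna, 2020). Agazzi & Lu (2022) prove that mean-field TD fixed points are optimal, but not that they are reached. Li et al. (2026) track feature learning by TD on a constructed family of environments. The closest convergence theorem is that of Settai et al. (2026), for single-loop noisy TD at infinite width and in continuous time. It requires the regularization to dominate the sensitivity of the bootstrap target, which leaves a bias. Theorem 2 has no such threshold, and it covers the finite-width, discrete and stochastic setting that they leave open.

For convex objectives, the MFLD rates of Nitanda et al. (2022; 2025) and Chizat (2022) are exponentially small in $1/\lambda$. Accordingly, the annealing schedule of Chizat (2022) is logarithmic. Wang et al. (2024) obtain a polynomial local constant for a bilevel method with a single-neuron teacher, and suggest that such bounds could improve annealing. Our Lemma 1 gives a bound of this kind along a whole path of non-gradient problems. Its proof adapts the interiority bound for maximum-entropy multipliers (see Singh & Vishnoi, 2014).

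Monotone non-gradient Langevin dynamics can cycle (Mourrat & Pillaud-Vivien, 2026), but they are locally stable (Wang & Chizat, 2026; Seo et al., 2026). We take our Lyapunov function from Wang & Chizat, who trace it to Tamura (1984). Fact (3) is the familiar relation between policy iteration and Newton's method (Puterman & Brumelle, 1979). We also use mollified empirical measures (Oelschläger, 1985) and the Poisson equation method (Benveniste et al., 1990).

## 2. Background

Consider a discounted Markov decision process $(\mathcal S,\mathcal A,\gamma,P,r)$ with $|r|\le1$. Pairs $x=(s,a)$ lie in a compact subset of the unit ball of $\mathbb R^D$. Values are normalized by $1-\gamma$, so that
$$Q_\pi=(1-\gamma)r+\gamma PV_\pi,\qquad V_\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}Q_\pi(s,a).$$
The optimal values are $Q^*$ and $V^*$. We write $P_\pi$ for the chain induced by $\pi$, on states or on pairs according to context. Its stationary laws are $\mu_\pi$ and $\varsigma_\pi$, respectively. For a kernel $P$ with stationary law $\mu$, put
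$$\operatorname{mix}(P)=\sum_{k\ge0}\sup_s\|P^k(s,\cdot)-\mu\|_1 .$$

**Policy Gradient** For control, we take $A=|\mathcal A|$ finite and at least $2$. Let $\operatorname{lse}_t(z)=t\log(A^{-1}\sum_ae^{z_a/t})$. Given $\tau\in(0,1)$ and $R\ge1$, define
$$\psi=(1-\tau)\operatorname{lse}_\tau+\tau\operatorname{lse}_R,\qquad \pi_f(\cdot|s)=\nabla\psi(f(s,\cdot)).$$
Thus $\pi_f$ is a softmax policy mixed with a small exploratory component. We have $\psi(0)=0$, $\psi(z+c\mathbf 1)=\psi(z)+c$, and
$$\max_az_a-c_\tau\le\psi(z)\le\max_az_a,\qquad c_\tau=\tau(1+R)\log A.\tag{1}$$
An actor $f$ and a critic $Q$ assign to each state the value
$$V(Q,f)=\psi(f)+\langle\nabla\psi(f),Q-f\rangle .\tag{2}$$
This equals $\langle\pi_f,Q\rangle-\psi^*(\pi_f)$, the regularized value of Geist et al. (2019). Its gradient in $f$ is $\nabla^2\psi(f)(Q-f)$. Ascending this gradient is the policy step of soft actor-critic (Haarnoja et al., 2018).

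**Temporal-Difference Learning** The operator $P_\pi$ has norm at most one on $L^2(\varsigma_\pi)$. Hence
$$\langle(I-\gamma P_\pi)g,g\rangle_{\varsigma_\pi}\ge(1-\gamma)\|g\|_{\varsigma_\pi}^2 .\tag{3}$$
We never assume that $P_\pi$ is self-adjoint.

## 3. Single-Loop Mean-field Langevin Actor-Critic

**Parameterization of Policy and Q-Function** Let $d=D+2$, and let $\nu$ be the uniform law on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. For $\theta=(b,w)\in\mathbb T^d$, define
$$h_\theta(x)=R\sin(b)\,\sigma\big(W\sin(w)^\top(x,1)\big).$$
The sine acts coordinatewise. It keeps the output weights in $[-R,R]$ and the hidden weights in $[-W,W]$. The critic and the actor are
$$Q=\frac1m\sum_{i=1}^mh_{\theta^{1,i}},\qquad f=\frac1m\sum_{i=1}^mh_{\theta^{2,i}}.$$

**Assumption 1** (Regularity of the network). *The activation $\sigma$ is smooth and $|\sigma|\le1$. The number $L\ge R\ge1$ bounds the first two derivatives of $h_\theta(x)$ in $\theta$, and its Lipschitz constant in $x$.*

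The associated function class is
$$\mathcal F=\Big\{\int h_\theta\,\rho(\mathrm d\theta):\rho\text{ a probability measure on }\mathbb T^d\Big\}.$$
It is compact, convex and symmetric. We place no entropy bound on $\rho$, so $\mathcal F$ includes finite networks.

### 3.1. Actor and Critic Updates

At step $k$, the reward is multiplied by $u_k=\min\{k/K_0,1\}$. The update directions of a critic neuron and an actor neuron are
$$g^1_k(\theta)=\big[Q_k(s_k,a_k)-(1-\gamma)u_kr(s_k,a_k)-\gamma V(Q_k,f_k)(s_{k+1})\big]\nabla_\theta h_\theta(s_k,a_k),$$
$$g^2_k(\theta)=\sum_a\big[\nabla^2\psi(f_k)(f_k-Q_k)\big](s_k,a)\,\nabla_\theta h_\theta(s_k,a).$$

**Algorithm 1** Single-loop mean-field Langevin actor-critic

*Input:* width $m$, step size $\eta$, noise levels $\lambda_1,\lambda_2$, and integers $K_0\le K$. Draw all neurons independently from $\nu$, and start at any state $s_0$.

For $k=0,\dots,K-1$:

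1. Draw $a_k\sim\pi_{f_k}(\cdot|s_k)$ and $s_{k+1}\sim P(\cdot|s_k,a_k)$.
2. With independent $\xi_k^{j,i}\sim\mathcal N(0,I_d)$, update every neuron by
$$\theta^{j,i}_{k+1}=\theta^{j,i}_k-\eta\,g^j_k(\theta_k^{j,i})+\sqrt{2\lambda_j\eta}\;\xi_k^{j,i}.\tag{4}$$

*Output:* $\pi_{f_K}$.

### 3.2. Policy Evaluation

To evaluate a fixed policy $\pi$, we drop the actor and replace $V(Q_k,f_k)(s_{k+1})$ by $Q_k(s_{k+1},a_{k+1})$. We call this method *Langevin TD(0)*.

Its *replay* version stores a trajectory $x_0,\dots,x_{n-1}$. Each step uses the transition $(x_i,x_{i+1\bmod n})$ for a fresh uniform index $i$.

## 4. Main Results

### 4.1. Following a Path of Equilibria

We first study iteration (4) for one or two general networks, indexed by $j$ and initialized independently from $\nu$. Network $j$ has neurons $h^j_\theta$ in a Hilbert space $H_j$. Let $H=\bigoplus_jH_j$, and let $\mathcal C\subset H$ be the set of tuples $(\int h^j\,\mathrm d\rho^j)_j$ over probability measures $\rho^j$.

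A configuration $\Theta=(\theta^{j,i})$ has output $F_\Theta=(m^{-1}\sum_ih^j_{\theta^{j,i}})_j$. We use the distance $|\Theta-\Theta'|=m^{-1}\sum_{j,i}|\theta^{j,i}-\theta'^{j,i}|$. A family of fields $\Phi_u:\mathcal C\to H$, $u\in[0,1]$, defines the potentials
$$U^j_u[F](\theta)=\langle\Phi^j_u(F),h^j_\theta\rangle .$$

**Condition 1.** *There are $\Lambda\ge2$, $\lambda\in(0,1)$ and weights $\omega_j\in[1/\Lambda,1]$ such that $\lambda_j=\lambda/\omega_j$ and the following hold.*

*(a) Regularity. Each $h^j$ is $C^2$ and odd in $b$. It is bounded by $\Lambda$, as are its first two derivatives. The map $(F,u)\mapsto\Phi_u(F)$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz, and $\Phi_0(0)=0$.*

*(b) Interior solutions. There is a $\Lambda$-Lipschitz path $F^*_u\in\frac12\mathcal C$ with $F_0^*=0$ and $\|U_u^j[F^*_u]\|_\infty\le\lambda$.*

*(c) Local monotonicity. If $F,F'\in\mathcal C$ are within $1/\Lambda$ of $F_u^*$, then*
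$$\sum_j\omega_j\langle\Phi^j_u(F)-\Phi^j_u(F'),F^j-F'^j\rangle\ge\|F-F'\|^2/\Lambda .$$

*(d) Sampling. We have $|g_k^j|\le\Lambda$. Given the history up to $(\Theta_k,s_k)$, the pair $(g_k,s_{k+1})$ is independent of $\xi_k$. The conditional law of $s_{k+1}$ is $P_{\Theta_k}(s_k,\cdot)$, and the conditional mean of $g^j_k(\theta)$ is $\bar g^j(\theta,\Theta_k,u_k,s_k)$. The function $\bar g^j$ is $\Lambda$-Lipschitz in $(\theta,\Theta,u)$. The kernels $P_\Theta$ have stationary laws $\mu_\Theta$, and*
$$\operatorname{mix}(P_\Theta)\le\Lambda,\qquad\sup_s\|P_\Theta(s,\cdot)-P_{\Theta'}(s,\cdot)\|_1\le\Lambda|\Theta-\Theta'|,$$
$$\int\bar g^j(\theta,\Theta,u,s)\,\mu_\Theta(\mathrm ds)=\nabla U^j_u[F_\Theta](\theta).$$

We set $\ell=3+d\log(\pi\sqrt d\,\Lambda^2/\lambda)$ and require the noise to be small:
$$\lambda\ell\le\frac1{32\Lambda^3}.\tag{5}$$

**Lemma 1** (Well-Conditioned Equilibria). *Under Condition 1 and (5), there are probability densities $\rho^j_u$ with respect to $\nu$ such that, with $F_u=(\int h^j\rho_u^j\,\mathrm d\nu)_j$,*
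$$\rho^j_0=1,\qquad\rho^j_u\propto\exp(-U_u^j[F_u]/\lambda_j).$$
*They satisfy*
$$\|F_u-F_u^*\|^2\le2\Lambda\lambda\ell,\qquad\|\log\rho^j_u\|_\infty\le8\ell,\qquad\|\log\rho_u^j-\log\rho^j_v\|_\infty\le\frac{4\Lambda^4}\lambda|u-v|.$$

The proof is in Appendix B.1. The middle bound gives a Poincaré constant at most $e^{16\ell}$, which is polynomial in $1/\lambda$. Boundedness of the neurons alone would give only $e^{O(1/\lambda)}$.

**Theorem 1** (Path Following in Polynomial Time). *There is a constant $C$, depending only on $d$, with the following property. Assume Condition 1 and (5), let $\delta\in(0,1)$, and suppose that*
$$\eta K_0\ge(\Lambda/\lambda)^C/\delta,\qquad K\ge K_0,\qquad\min\{m,1/\eta\}\ge(\eta K)^{8d+30}.$$
*Then, with probability at least $1-\delta$,*
$$\max_{k\le K}\|F_{\Theta_k}-F^*_{u_k}\|^2\le4\Lambda\lambda\ell .$$

The proof is in Appendix B.3. To meet the requirements, put $T=(\Lambda/\lambda)^C/\delta$ and take $m=1/\eta=\lceil(2T)^{8d+30}\rceil$ and $K=K_0=\lceil T/\eta\rceil$. All these quantities are polynomial in $\Lambda/(\lambda\delta)$.

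### 4.2. Mean-field Langevin TD Learning

**Theorem 2** (Global Convergence of Single-Loop TD). *Suppose that Assumption 1 holds, that $Q_\pi\in\frac12\mathcal F$, and that the chain on pairs has $\operatorname{mix}(P_\pi)\le\kappa$, where $\kappa\ge1$. Let $\varepsilon,\delta\in(0,1)$. There are $C=C(d)$ and a choice of parameters with*
$$m,\,K\le\Big(\frac{2L\kappa}{(1-\gamma)\varepsilon\delta}\Big)^{C}$$
*such that Langevin TD(0) satisfies $\|Q_K-Q_\pi\|_{\varsigma_\pi}\le\varepsilon$ with probability at least $1-\delta$.*

*The same holds for the replay version with a trajectory of length*
$$n=\varepsilon^{-4}\cdot\operatorname{poly}\Big(d,L,\kappa,\frac1{1-\gamma},\log\frac2{\varepsilon\delta}\Big),$$
*where this last polynomial is universal.*

The proof is in Appendix C.1. The scale $R$ stays fixed as $\varepsilon\to0$, while the output moves from approximately zero to $Q_\pi$. The distribution of the neurons must therefore move by an amount that does not vanish with $\varepsilon$. The next result shows the statistical benefit, using the dimension argument of Barron (1993).

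**Proposition 1** (Separation from Lazy Training). *For every $D$, there are $2^D-1$ problems that differ only in their rewards and satisfy the hypotheses of Theorem 2 with $R=\kappa=2$ and $L=O(D)$. Suppose that an estimator lies in a linear space of dimension $N$ chosen without looking at the rewards. Then, on one of these problems, its expected squared error is at least*
$$(1-\gamma)^2\Big(1-\frac N{2^D-1}\Big).$$

The proof is in Appendix C.2. Kernel TD and linearized networks trained on $n$ transitions have $N\le n+2$. They need $\Omega(2^D)$ samples on these problems, whereas Theorem 2 needs $\operatorname{poly}(D)$.

### 4.3. Mean-field Langevin Actor-Critic

**Assumption 2** (Ergodicity and Coverage). *There are a probability measure $\mu$ on $\mathcal S$ and $\kappa\ge1$ such that:*

*(i) $P(\cdot|x)$ has a density $p(\cdot|x)\le\kappa$ with respect to $\mu$;*

*(ii) for every policy, the chain on states satisfies $\operatorname{mix}(P_\pi)\le\kappa$ and $\mu_\pi\ge\mu/\kappa$;*

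*(iii) every ball of radius $t\le1$ centered in $\mathcal S$ has $\mu$-measure at least $t^D/\kappa$.*

Let $Q^\circ_u$ be the fixed point of the contraction $Q\mapsto(1-\gamma)ur+\gamma P\psi(Q)$. Then $Q_0^\circ=0$ and $\|Q^\circ_u-Q^\circ_v\|_\infty\le|u-v|$. Define
$$\varepsilon_{\rm app}=\sup_{u\in[0,1]}\operatorname{dist}_\infty\big(Q^\circ_u,\tfrac12\mathcal F\big).$$
This quantity involves one curve of optimal value functions. Yamamoto et al. (2024) assume that the value function of every policy is representable.

**Theorem 3** (Global Optimality of Single-Loop Actor-Critic). *Suppose that Assumptions 1 and 2 hold. For $\varepsilon,\delta\in(0,1)$, put*
$$\tau=\frac{\varepsilon(1-\gamma)^2}{4(1+R)\log A},\qquad\mathfrak p=\frac{LA\kappa}{(1-\gamma)\varepsilon\delta}.$$
*There are $C=C(d)$ and a choice of parameters with $m,K,1/\eta,1/\lambda_1,1/\lambda_2\le\mathfrak p^C$ such that the following holds. If $\varepsilon_{\rm app}\le\mathfrak p^{-C}$, then with probability at least $1-\delta$ the last iterate of Algorithm 1 satisfies*
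$$\sup_s\big(V^*(s)-V_{\pi_{f_K}}(s)\big)\le\varepsilon,\qquad\|Q_K-Q^*\|_\infty\le\varepsilon .$$

The proof is in Appendix D.1. For smooth environments, the approximation condition holds automatically.

**Corollary 1** (Smooth Environments). *Suppose that Assumption 2 holds. Suppose also that $r$ and the functions $x\mapsto p(s'|x)$ extend smoothly to $\mathbb R^D$, with each derivative bounded uniformly in $x$ and $s'$. Take $\sigma=\cos$ and $W=\pi/\varepsilon$, and fix $\delta$. There is a fixed $R$ such that, for all sufficiently small $\varepsilon$, the conclusion of Theorem 3 holds with $m,K\le\varepsilon^{-C'(d)}$.*

The proof is in Appendix D.2.

## 5. Conclusion

With a reward warm-up and compact weights, mean-field Langevin actor-critic needs neither an inner loop nor exponential time. In each fixed dimension, finite networks trained along one trajectory reach a globally near-optimal policy at polynomial cost. We have not optimized the exponents. Our argument also leaves open whether the polynomial bound extends to unbounded weights with Gaussian weight decay.

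## A. Notations

Integrals over $\mathbb T^d$ are taken against $\nu$. We write $\langle F,F'\rangle_\omega=\sum_j\omega_j\langle F^j,F'^j\rangle$. Lipschitz constants in several variables refer to the sum of the distances. In Appendix B, the letter $B$ denotes a quantity bounded by $(\Lambda/\lambda)^{C(d)}$, and it may increase from line to line.

Let $P$ be a kernel with stationary law $\mu$, and let $Z=\sum_{k\ge0}(P^k-\mathbf 1\mu)$. As an operator on bounded functions, $Z$ satisfies
$$\|Z\|\le\operatorname{mix}(P),\qquad(I-P)Z=I-\mathbf 1\mu,\qquad Z+\mathbf 1\mu=(I-P+\mathbf 1\mu)^{-1}.$$
Suppose that $P$ and $P'$ both have mixing constant at most $\Lambda$. The identity $(\mu-\mu')(I-P')=\mu(P-P')$ and the resolvent identity give
$$\mu-\mu'=\mu(P-P')Z',\qquad\|Z-Z'\|\le2(1+\Lambda)^3\|P-P'\|.\tag{6}$$

## B. Following a Path of Equilibria

### B.1. Proof of Lemma 1

*Existence.* Fix $u$ and write $F^*=F_u^*$. For $F\in\mathcal C$, let
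$$\widehat F=F^*+t(F-F^*),\qquad t=\min\Big\{1,\frac1{\Lambda\|F-F^*\|}\Big\}.$$
Put $U^j=U^j_u[\widehat F]$ and $\rho^j\propto e^{-U^j/\lambda_j}$. The map $F\mapsto(\int h^j\rho^j)_j$ is continuous on the compact convex set $\mathcal C$. By Schauder's theorem it has a fixed point $F$.

*Size of the potentials.* Let $S_j=\|U^j\|_\infty$. Since $U^j$ is odd in $b$, its minimum is $-S_j$. It is also $\Lambda^2$-Lipschitz.

The density $\rho^j$ minimizes $\int U^j\rho+\lambda_j\int\rho\log\rho$, and the entropy term is nonnegative. Compare it with the uniform density on a cube of half-side $\lambda/(\Lambda^2\sqrt d)$ around a minimizer of $U^j$. This gives
$$\langle\Phi^j_u(\widehat F),F^j\rangle=\int U^j\rho^j\le-S_j+\lambda_j(\ell-2).$$
Since $F^*\in\frac12\mathcal C$, we have $|\langle\Phi_u^j(\widehat F),F^{*j}\rangle|\le S_j/2$. Condition 1(b) also gives $|\langle\Phi_u(F^*),F-F^*\rangle_\omega|\le3\lambda$. Summing over $j$ and using $\omega_j\lambda_j=\lambda$, we obtain
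$$\langle\Phi_u(\widehat F)-\Phi_u(F^*),F-F^*\rangle_\omega\le2\lambda\ell-\frac12\sum_j\omega_jS_j .$$
By Condition 1(c), the left side is at least $\|\widehat F-F^*\|^2/(t\Lambda)$. Therefore
$$\frac1\Lambda\|\widehat F-F^*\|^2+\frac12\sum_j\omega_jS_j\le2\lambda\ell .\tag{7}$$
By (5), this forces $\|\widehat F-F^*\|\le1/(4\Lambda)$, so $\widehat F=F$. Moreover, $S_j/\lambda_j\le4\ell$, which gives $|\log\rho^j|\le8\ell$.

Select one such fixed point $F_u$ for each $u$. At $u=0$ we select $\rho^j_0=1$. This is a fixed point because $\int h^j=0$ and $\Phi_0(0)=0$.

*Dependence on $u$.* Suppose that $|u-v|\le1/(2\Lambda^2)$. Then $F_u$ and $F_v$ are both within $1/\Lambda$ of $F^*_u$. The Gibbs form gives
$$\langle\Phi_u(F_u)-\Phi_v(F_v),F_u-F_v\rangle_\omega=-\lambda\sum_j\int(\rho^j_u-\rho^j_v)\log\frac{\rho^j_u}{\rho^j_v}\le0 .$$
Conditions 1(a) and 1(c) now imply $\|F_u-F_v\|\le\Lambda^2|u-v|$. Hence $\|U^j_u[F_u]-U^j_v[F_v]\|_\infty\le2\Lambda^4|u-v|$. Dividing by $\lambda_j\ge\lambda$, and allowing a factor two for the normalizing constants, gives the last bound of the lemma. General $u$ and $v$ follow by subdivision. ∎

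### B.2. A Lyapunov Function for Finite Networks

For a function $z$ with $\int z=0$, define the Hilbert norm
$$\|z\|_{j,u}=\sup\Big\{\int\varphi z:\int|\nabla\varphi|^2\rho^j_u\le1\Big\}.$$
The law $\nu$ has Poincaré constant $1$. By Lemma 1, $\operatorname{Var}_{\rho_u^j}\varphi\le e^{16\ell}\int|\nabla\varphi|^2\rho^j_u$. Consequently,
$$\|z\|^2_{j,u}\le e^{16\ell}\int z^2/\rho^j_u\le B\|z\|_\infty^2 .\tag{8}$$

Fix $\zeta\in(0,1)$. Let $k_\zeta$ be a smooth probability density supported in the ball of radius $\zeta$, with $\|k_\zeta\|_{C^3}\le C(d)\zeta^{-d-3}$. Set
$$\widetilde\rho^j=\frac1m\sum_ik_\zeta(\cdot-\theta^{j,i}),\qquad z^j=\widetilde\rho^j-\rho^j_u,\qquad\mathcal E(\Theta,u)=\frac12\sum_j\omega_j\|z^j\|_{j,u}^2 .$$
Write $B_\zeta=B\zeta^{-2d-6}$. Define the averaged generator
$$\mathcal L_u=\sum_{j,i}\Big(-\nabla U^j_u[F_\Theta](\theta^{j,i})\cdot\nabla_{j,i}+\lambda_j\Delta_{j,i}\Big).$$

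**Lemma 2** (Local Drift). *Put $r_0=\lambda/\Lambda^5$ and $\alpha=\lambda e^{-16\ell}/2$. If $\mathcal E(\Theta,u)\le r_0$, then*
$$\|F_\Theta-F_u\|\le\sqrt{2\lambda}/\Lambda+2\Lambda\zeta,\qquad\mathcal L_u\mathcal E\le-\alpha\mathcal E+B\zeta+B_\zeta/m .$$

*Proof.* Let $\widetilde F=(\int h^j\widetilde\rho^j)_j$ and $e=\|\widetilde F-F_u\|$. Testing $z^j$ against the functions $\theta\mapsto\langle y,h_\theta^j\rangle$ shows that
$$e^2\le\Lambda^2\sum_j\|z^j\|_{j,u}^2\le2\Lambda^3\mathcal E\le2\lambda/\Lambda^2 .$$
Also $\|\widetilde F-F_\Theta\|\le2\Lambda\zeta$, which proves the first claim. By (5) and Lemma 1, both $\widetilde F$ and $F_u$ are within $1/\Lambda$ of $F^*_u$.

Let $\varphi^j\in H^1(\mathbb T^d)$ be the Riesz representative defined by
$$\int\nabla\varphi^j\cdot\nabla g\;\rho^j_u=\int gz^j\quad\text{for all }g\in H^1(\mathbb T^d).\tag{9}$$
Then $\langle z^j,y\rangle_{j,u}=\int\varphi^jy$ and $\|z^j\|^2_{j,u}=\int|\nabla\varphi^j|^2\rho^j_u$. Differentiating $\mathcal E$ gives
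$$\mathcal L_u\mathcal E\le\sum_j\omega_j\int\varphi^j\big(\lambda_j\Delta\widetilde\rho^j+\nabla\cdot\mathcal J^j\big)+\frac{B_\zeta}m,$$
where
$$\mathcal J^j=\frac1m\sum_ik_\zeta(\cdot-\theta^{j,i})\,\nabla U^j_u[F_\Theta](\theta^{j,i}).$$
The term $B_\zeta/m$ bounds $\lambda m^{-2}\sum_{j,i}\|\nabla k_\zeta(\cdot-\theta^{j,i})\|_{j,u}^2$, by (8).

By Condition 1(a), we can write $\mathcal J^j=\widetilde\rho^j\nabla U_u^j[\widetilde F]+\mathcal R^j$ with $|\mathcal R^j|\le B\zeta\widetilde\rho^j$. Put $v^j=U^j_u[\widetilde F]-U_u^j[F_u]$. The Gibbs form of $\rho_u^j$ gives
$$\lambda_j\Delta\widetilde\rho^j+\nabla\cdot\mathcal J^j=\nabla\cdot\Big(\lambda_j\rho_u^j\nabla\frac{z^j}{\rho_u^j}+\rho^j_u\nabla v^j+z^j\nabla v^j+\mathcal R^j\Big).$$
Let $\chi^2=\sum_j\int(z^j)^2/\rho^j_u$. Integrating by parts and applying (9) to the first two terms, we get
$$\mathcal L_u\mathcal E\le-\lambda\chi^2-\sum_j\omega_j\int v^jz^j-\sum_j\omega_j\int\nabla\varphi^j\cdot(z^j\nabla v^j+\mathcal R^j)+\frac{B_\zeta}m .$$

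We bound the three remaining contributions. Condition 1(c) gives
$$\sum_j\omega_j\int v^jz^j=\langle\Phi_u(\widetilde F)-\Phi_u(F_u),\widetilde F-F_u\rangle_\omega\ge e^2/\Lambda .$$
Since $|\nabla v^j|\le\Lambda^2e$, the Cauchy–Schwarz inequality gives
$$\sum_j\omega_j\Big|\int z^j\nabla\varphi^j\cdot\nabla v^j\Big|\le\Lambda^2e\,\chi\sqrt{2\mathcal E}\le\frac{e^2}\Lambda+\frac{\Lambda^5\mathcal E}2\chi^2\le\frac{e^2}\Lambda+\frac\lambda2\chi^2 .$$
Finally, $\int|\nabla\varphi^j|\widetilde\rho^j\le\|z^j\|_{j,u}\sqrt{1+\chi^2}$. The terms containing $\mathcal R^j$ therefore contribute at most $B\zeta(1+\chi)\le\lambda\chi^2/4+B\zeta$.

Altogether, $\mathcal L_u\mathcal E\le-\lambda\chi^2/4+B\zeta+B_\zeta/m$. By (8), $\chi^2\ge2e^{-16\ell}\mathcal E$, which proves the second claim. ∎

### B.3. Proof of Theorem 1

Write $T=\eta K_0$, $T'=\eta K$ and $\mathcal E_k=\mathcal E(\Theta_k,u_k)$. Let $\mathbb E_k$ denote expectation given the history up to $(\Theta_k,s_k)$.

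*The warm-up.* Suppose that $\|\log\rho^j_u-\log\rho_v^j\|_\infty\le t$. Then the squared norms $\|\cdot\|^2_{j,u}$ and $\|\cdot\|_{j,v}^2$ agree up to a factor $e^{\pm t}$. By (8), also $\|\rho^j_u-\rho_v^j\|_{j,u}\le e^{8\ell}(e^t-1)$. Since $u_{k+1}-u_k\le\eta/T$, Lemma 1 gives, for every $\Theta$,
$$\sqrt{\mathcal E(\Theta,u_{k+1})}\le(1+B\eta/T)\sqrt{\mathcal E(\Theta,u_k)}+B\eta/T .$$
Square this inequality, using $(x+y)^2\le(1+c)x^2+(1+1/c)y^2$ with $c=\alpha\eta/4$. Since $1/\alpha\le B$, a sufficiently large constant $C$ in the theorem yields
$$\mathcal E(\Theta,u_{k+1})\le(1+\alpha\eta)\,\mathcal E(\Theta,u_k)+\frac{B\eta}{T^2}\mathbf 1_{\{k<K_0\}} .\tag{10}$$

*The parameter update.* Each $z^j$ is the average over $i$ of the Hilbert-valued map $\theta\mapsto k_\zeta(\cdot-\theta)-\rho^j_u$, evaluated at $\theta^{j,i}$. By (8), this map and its first three derivatives are bounded by $B\zeta^{-d-3}$. Hölder's inequality then gives, for every displacement $y=(y^{j,i})$,
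$$|\mathrm D^p_\Theta\mathcal E[y,\dots,y]|\le\frac{B_\zeta}m\sum_{j,i}|y^{j,i}|^p,\qquad p=1,2,3.$$
Define
$$G(\Theta,u,s)=-\sum_{j,i}\nabla_{j,i}\mathcal E(\Theta,u)\cdot\bar g^j(\theta^{j,i},\Theta,u,s).$$
Taylor's formula and the independence of the Gaussian noise give
$$\mathbb E_k\mathcal E(\Theta_{k+1},u_k)=\mathcal E_k+\eta\,G(\Theta_k,u_k,s_k)+\eta\sum_{j,i}\lambda_j\Delta_{j,i}\mathcal E(\Theta_k,u_k)+O(B_\zeta\eta^{3/2}).\tag{11}$$

*The Markovian samples.* The function $G$ is bounded by $B_\zeta$ and is $B_\zeta$-Lipschitz in $(\Theta,u)$. For the dependence on $u$, apply polarization to the comparison of norms above.

Let $Z_\Theta$ be the operator of Appendix A for $P_\Theta$, and put $Y(\Theta,u,\cdot)=Z_\Theta G(\Theta,u,\cdot)$. By (6), $Y$ is also bounded by $B_\zeta$ and $B_\zeta$-Lipschitz in $(\Theta,u)$. Write $Y_k=Y(\Theta_k,u_k,s_k)$. Since $\mathbb E_k|\Theta_{k+1}-\Theta_k|\le B\sqrt\eta$,
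$$\mathbb E_kY_{k+1}-Y_k=\int G(\Theta_k,u_k,\cdot)\,\mathrm d\mu_{\Theta_k}-G(\Theta_k,u_k,s_k)+O(B_\zeta\sqrt\eta).\tag{12}$$
By Condition 1(d), the integral is the first-order part of $\mathcal L_{u_k}\mathcal E$.

Set $M_k=\mathcal E_k+\eta Y_k$. On the event $\{\mathcal E_k\le r_0\}$, equations (10)–(12) and Lemma 2 give
$$\mathbb E_kM_{k+1}-M_k\le\eta\Big(B\zeta+\frac{B_\zeta}m+B_\zeta\sqrt\eta+\frac B{T^2}\mathbf 1_{\{k<K_0\}}\Big).$$

*The exit probability.* The initial neurons are independent and uniform, and $\rho^j_0=1$. Thus $\mathbb E\mathcal E_0\le B_\zeta/m$. Stop at the first $k$ with $\mathcal E_k>r_0$, or at $K$ if this comes first. Since $\mathcal E\ge0$, summing the last inequality gives
$$r_0\,\mathbb P\Big(\max_{k\le K}\mathcal E_k>r_0\Big)\le\frac{B_\zeta}m+2\eta B_\zeta+\frac BT+T'\Big(B\zeta+\frac{B_\zeta}m+B_\zeta\sqrt\eta\Big).$$
Choose $\zeta=T'^{-2}$, so that $B_\zeta=BT'^{4d+12}$. By hypothesis, $1/m$, $\eta$ and $\sqrt\eta$ are all at most $T'^{-4d-15}$. The right side is therefore at most $7B/T$. This is at most $r_0\delta$ when $C$ is large enough.

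On the complementary event, Lemmas 1 and 2 give, for all $k\le K$,
$$\|F_{\Theta_k}-F^*_{u_k}\|\le\sqrt{2\Lambda\lambda\ell}+\sqrt{2\lambda}/\Lambda+2\Lambda\zeta\le2\sqrt{\Lambda\lambda\ell}.$$
The last step uses $\Lambda\ge2$, $\ell\ge3$ and $\zeta\le\sqrt\lambda/(4\Lambda)$. ∎

## C. Mean-field Langevin TD Learning

### C.1. Proof of Theorem 2

Take one network, $\omega_1=1$ and $\Lambda=3L^2\kappa/(1-\gamma)$. Choose $\lambda\in(0,1)$ with $\lambda\ell=\varepsilon^2/(32\Lambda^3)$. Then (5) holds, and $1/\lambda=O(d\Lambda^3\varepsilon^{-2}\log(d\Lambda/\varepsilon))$.

*Online version.* Let $H=L^2(\varsigma_\pi)$, and set
$$\Phi_u(Q)=(I-\gamma P_\pi)(Q-uQ_\pi),\qquad F^*_u=uQ_\pi .$$
Conditions 1(a) and 1(b) follow from the hypotheses, and 1(c) is (3). Condition 1(d) holds for the chain of pairs, because the TD error is bounded by $3L$ and is $2L$-Lipschitz in $\Theta$. Theorem 1 gives the claim.

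*Replay version.* Condition on the stored trajectory. Let $H=\mathbb R^n$ with the normalized inner product, and identify a function with its values at $x_0,\dots,x_{n-1}$. Set
$$\Phi_u(Q)_i=Q_i-\gamma Q_{i+1\bmod n}-(1-\gamma)u\,r(x_i),\qquad F^*_u=uQ_\pi .$$
The cyclic shift is an isometry, so Condition 1(c) holds. Conditions 1(a) and 1(d) hold as before, now with a one-point Markov chain.

We claim that, with probability at least $1-\delta/2$,
$$\sup_\theta|\langle\Phi_1(Q_\pi),h_\theta\rangle|\le\lambda,\qquad\sup_{\theta,\theta'}\Big|\frac1n\sum_{i<n}(h_\theta h_{\theta'})(x_i)-\mathbb E_{\varsigma_\pi}[h_\theta h_{\theta'}]\Big|\le\lambda .\tag{13}$$
Extend the trajectory by one more transition $x_n$. Up to a boundary term of size $2R/n$, the first inner product equals
$$\frac\gamma n\sum_{i<n}h_\theta(x_i)\big(P_\pi Q_\pi(x_i)-Q_\pi(x_{i+1})\big).$$
This is an average of martingale differences bounded by $2R$.

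For the second expression, put $g=h_\theta h_{\theta'}$ and write $g-\mathbb E_{\varsigma_\pi}g=Zg-P_\pi Zg$. This gives an average of martingale differences bounded by $2\kappa R^2$, plus a boundary term of size $2\kappa R^2/n$.

Both expressions are $O(L^2)$-Lipschitz in the parameters. Azuma's inequality and a union bound over a net of mesh $c\lambda/L^2$ prove (13) as soon as
$$n\ge C_0\,\kappa^2R^4\lambda^{-2}\big(d\log(2dL/\lambda)+\log(2/\delta)\big),$$
where $c$ and $C_0$ are absolute constants. This sample size has the stated form.

The first bound in (13) gives Condition 1(b), since $\Phi_u(uQ_\pi)=u\Phi_1(Q_\pi)$. Apply Theorem 1 with confidence $\delta/2$. The function $Q_K-Q_\pi$ is the integral of $h_\theta$ against a signed measure of total variation at most $3/2$. The second bound in (13) therefore gives
$$\|Q_K-Q_\pi\|^2_{\varsigma_\pi}\le4\Lambda\lambda\ell+\tfrac94\lambda\le\varepsilon^2 .\qquad∎$$

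### C.2. Proof of Proposition 1

Take a single action, and let the states be independent and uniform on $\{0,D^{-1/2}\}^D$. For each nonempty $S\subset\{1,\dots,D\}$, let the reward be
$$r_S(s)=\cos\Big(\pi\sqrt D\sum_{i\in S}s_i\Big).$$
These parity functions are orthonormal and have mean zero, so $Q_\pi=(1-\gamma)r_S$. With $\sigma=\cos$, $R=2$ and $W=\pi\sqrt D$, the function $2r_S$ is a single neuron. Thus $Q_\pi\in\frac12\mathcal F$, $L=O(D)$ and $\operatorname{mix}(P_\pi)\le2$.

For any space $E$ of dimension $N$, Bessel's inequality gives $\sum_S\|\operatorname{Proj}_Er_S\|^2\le N$. The law of $E$ does not depend on $S$. Averaging $\operatorname{dist}(Q_\pi,E)^2$ over $S$ and $E$ proves the claim. ∎

## D. Mean-field Langevin Actor-Critic

### D.1. Proof of Theorem 3

In this proof, $\Gamma\ge1$ denotes a quantity bounded by a fixed power of $\mathfrak p$. We enlarge it finitely many times, and it is fixed once (14) and (15) are established.

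*The field.* Let $H_1=L^2(\mu;\mathbb R^A)$. Let $\Pi$ subtract the mean over actions, and put $H_2=\Pi H_1$. Algorithm 1 is unchanged if the actor's neurons are replaced by $\Pi h_\theta$. We therefore take $h^1=h$ and $h^2=\Pi h$.

Let $\mathcal D\supset\mathcal C$ be the convex set of pairs $(Q,f)$ such that $|Q(s,a)|\le R$ and each $f(s,\cdot)$ is centered with oscillation at most $2R$. For such $f$, every entry of $\nabla\operatorname{lse}_R(f)$ is at least $e^{-2}/A$. Hence, on $\mathcal D$,
$$\pi_f\ge\frac\tau{e^2A},\qquad\nabla^2\psi(f)\succeq\frac\tau{e^2AR}\,\Pi,\qquad\|\nabla^2\psi\|,\ \|\nabla^3\psi\|\le\Gamma .$$

Let $q_f$ be the density of $\mu_{\pi_f}$ with respect to $\mu$. Since $q_f=\int p(\cdot|x)\,\varsigma_{\pi_f}(\mathrm dx)$, Assumption 2 and (6) give $1/\kappa\le q_f\le\kappa$ and
$$\|q_f-q_{f'}\|_\infty\le\kappa(1+\kappa)\int|\pi_f-\pi_{f'}|_1\,\mathrm d\mu_{\pi_f}\le\Gamma\|f-f'\| .$$

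For $F=(Q,f)$, define the Bellman residual $e_u(F)=Q-(1-\gamma)ur-\gamma PV(Q,f)$. Set
$$\Phi^1_u(F)=q_f\,\pi_f\,e_u(F),\qquad\Phi_u^2(F)=q_f\,\nabla^2\psi(f)(f-Q).$$
The preceding bounds and $p\le\kappa$ show that $\Phi$ is bounded by $\Gamma$ and $\Gamma$-Lipschitz on $\mathcal D\times[0,1]$. It vanishes at $F_u^\circ=(Q^\circ_u,\Pi Q^\circ_u)$.

The stationary means of $g^1_k$ and $g_k^2$ are the gradients of the corresponding potentials. The outputs of both networks are $\Gamma$-Lipschitz in $\Theta$ in the supremum norm. Thus Conditions 1(a) and 1(d) hold for any $\Lambda\ge\max\{\Gamma,2\}$.

*Local monotonicity.* Let $F=(Q,f)$ and $F'=(Q',f')$ belong to $\mathcal D$. Suppose that each of their components is within Euclidean distance $t$ of the corresponding component of $F^\circ_u$, at every state. Put $X=Q-Q'$ and $Y=f-f'$.

For $\bar f$ on the segment from $f'$ to $f$, we have $|\Pi(Q'-\bar f)|\le2t$. Since $\nabla_fV(Q',\bar f)=\nabla^2\psi(\bar f)\,\Pi(Q'-\bar f)$,
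$$|V(Q,f)-V(Q',f')-\langle\pi_f,X\rangle|\le\Gamma t|Y|$$
at every state. It follows that
$$\|e_u(F)-e_u(F')-(I-\gamma P_{\pi_f})X\|_\infty\le\Gamma t\|Y\| .$$
Also $\|e_u(F')\|_\infty\le\Gamma t$, because $e_u(F^\circ_u)=0$. Now decompose
$$\Phi^1_u(F)-\Phi^1_u(F')=q_f\pi_f\big(e_u(F)-e_u(F')\big)+(q_f\pi_f-q_{f'}\pi_{f'})\,e_u(F').$$
Inequality (3) and the lower bounds on $q_f$ and $\pi_f$ give
$$\langle\Phi^1_u(F)-\Phi^1_u(F'),X\rangle\ge\frac{\|X\|^2}\Gamma-\Gamma t\|X\|\|Y\| .\tag{14}$$
For the actor, decompose
$$\Phi_u^2(F)-\Phi_u^2(F')=q_f\nabla^2\psi(f)(Y-X)+\big(q_f\nabla^2\psi(f)-q_{f'}\nabla^2\psi(f')\big)\Pi(f'-Q').$$
Since $Y$ is centered, this gives
$$\langle\Phi_u^2(F)-\Phi_u^2(F'),Y\rangle\ge\frac{\|Y\|^2}\Gamma-\Gamma\|X\|\|Y\|-\Gamma t\|Y\|^2 .\tag{15}$$

Set $\omega_1=1$ and $\omega_2=t=1/(6\Gamma^4)$. Add $t$ times (15) to (14), and use
$$2\Gamma t\|X\|\|Y\|\le\frac{\|X\|^2}{2\Gamma}+2\Gamma^3t^2\|Y\|^2 .$$
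We obtain
$$\langle\Phi_u(F)-\Phi_u(F'),F-F'\rangle_\omega\ge\frac t{2\Gamma}\|F-F'\|^2 .\tag{16}$$

*Choice of parameters.* Put $t_0=\frac12\min\{t,\varepsilon(1-\gamma)/4\}$. Let $g$ be a component of the difference of two elements of $\mathcal C$. It is $2\sqrt AL$-Lipschitz in $s$. If $|g(s)|\ge t_0$ at some state, Assumption 2(iii) gives
$$\|g\|^2\ge\frac{t_0^2}{4\kappa}\Big(\frac{t_0}{4\sqrt AL}\Big)^D .$$
Choose $\Lambda\le\mathfrak p^{C(d)}$ so that $\Lambda^{-2}$ is smaller than the right side and $\Lambda\ge\max\{2\Gamma/t_0,\,6\sqrt A\}$. Then any two elements of $\mathcal C$ at distance at most $1/\Lambda$ are within $t_0$ at every state.

Take $\lambda=c(d)\Lambda^{-4}$, with $c(d)$ small enough for (5), and put $\lambda_j=\lambda/\omega_j$. Set $\varepsilon_0=\lambda/(6\sqrt A\Lambda^2)$. For a large enough constant $C$ in the theorem, $\varepsilon_{\rm app}\le\varepsilon_0$.

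Take a uniform grid in $[0,1]$ with mesh between $\varepsilon_0$ and $2\varepsilon_0$. At each grid point, choose a best uniform approximation to $Q^\circ_u$ in $\frac12\mathcal F$, with value zero at $u=0$. Let $\widehat Q_u$ be the piecewise linear interpolation. In the supremum norm, this path is $3$-Lipschitz and within $3\varepsilon_0$ of $Q^\circ_u$.

Put $F^*_u=(\widehat Q_u,\Pi\widehat Q_u)\in\frac12\mathcal C$. Then $\|\Phi_u(F^*_u)\|\le6\Lambda\sqrt A\,\varepsilon_0=\lambda/\Lambda$, so Condition 1(b) holds. Every element of $\mathcal C$ within $1/\Lambda$ of $F_u^*$ has its components within $2t_0\le t$ of those of $F_u^\circ$ at every state. Hence (16) gives Condition 1(c).

*Optimality.* Apply Theorem 1 with the parameters given after its statement. With probability at least $1-\delta$,
$$\|F_{\Theta_K}-F_1^*\|^2\le4\Lambda\lambda\ell\le\Lambda^{-2}.$$
So $Q_K$ and $\Pi f_K$ are uniformly within $2t_0\le\varepsilon(1-\gamma)/4$ of $Q_1^\circ$ and $\Pi Q^\circ_1$, respectively.

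By (1), $\|Q_1^\circ-Q^*\|_\infty\le\gamma c_\tau/(1-\gamma)$, where $c_\tau=\varepsilon(1-\gamma)^2/4$. This proves the bound on the critic.

Write $\widehat\pi=\pi_{f_K}$. Convexity of $\psi$ and $\psi(0)=0$ give $\langle\widehat\pi,f_K\rangle\ge\psi(f_K)\ge\max_af_K-c_\tau$. Therefore, at every state,
$$V^*-\langle\widehat\pi,Q^*\rangle\le c_\tau+4t_0+\frac{2\gamma c_\tau}{1-\gamma}\le\varepsilon(1-\gamma).$$
Finally, $V^*-V_{\widehat\pi}=V^*-\langle\widehat\pi,Q^*\rangle+\gamma P_{\widehat\pi}(V^*-V_{\widehat\pi})$. Taking suprema gives $\sup_s(V^*-V_{\widehat\pi})\le\varepsilon$. ∎

### D.2. Proof of Corollary 1

Let $g$ be $r$ or one of the functions $p(s'|\cdot)$. Multiply its extension by a fixed smooth cutoff that equals one on the unit ball. Fourier inversion gives
$$g(x)=\int a(\xi)\cos(\xi^\top x+\phi(\xi))\,\mathrm d\xi,$$
with $a\ge0$ and $|\phi|\le\pi$. The function $a$ decays faster than every power, uniformly in $g$.

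Fix $R\ge\max\{1,\,2\sup_g\int a\}$. Restricting the integral to $|\xi|_\infty\le W$ produces an element of $\frac12\mathcal F$. Its uniform distance from $g$ is $O(W^{-k})$ for every $k$.

We have $|\psi(Q_u^\circ)|\le1$ and
$$Q^\circ_u=(1-\gamma)u\,r+\gamma\int\psi(Q^\circ_u(s',\cdot))\,p(s'|\cdot)\,\mu(\mathrm ds').$$
Since $\frac12\mathcal F$ is closed, convex and symmetric, it follows that $\varepsilon_{\rm app}=O(\varepsilon^k)$ for every $k$, uniformly in $\tau$. On the other hand, $L=O(\varepsilon^{-2})$, so $\mathfrak p=O(\varepsilon^{-3})$. Theorem 3 therefore applies for all sufficiently small $\varepsilon$. ∎
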